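# On the Onset of the Information Bottleneck for Jointly Stable Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study where and how the information bottleneck becomes nontrivial for arbitrary jointly symmetric $\alpha$-stable variables, $0<\alpha<2$, with no restriction on the encoder. We find the critical value $\beta^c$ in every dimension. For scalar variables, we show that the transition at $\beta^c$ is of infinite order, except for the additive model $X=Y+A$ and a sign variant of it. The optimal rate is exponentially small in $1/(\beta-\beta^c)$, and the exponent is governed by a relative entropy $D$ between two spectral measures. It equals $D$ for absolutely continuous spectral measures and $\alpha D/(1+\alpha)$ for finitely supported ones. Finally, stable linear encoders have the correct critical value only in the additive model.

## I. Introduction

The information bottleneck (IB) [1] compresses an observation $X$ into a representation $T$ that remains informative about a second variable $Y$. For a tradeoff parameter $\beta>0$, it solves
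$$\inf_{p_{T|X}}\ I(X;T)-\beta I(Y;T) \tag{1}$$
over Markov chains $T\to X\to Y$. Up to a critical value $\beta^c$, a constant encoder is optimal. For jointly Gaussian variables, the solution is linear and the optimal rate $I(X;T)$ starts to grow proportionally to $\beta-\beta^c$ [2].

Park, Fahs and Assaad [3] recently considered symmetric $\alpha$-stable (S$\alpha$S) variables related by $X=Y+A$, with $A$ independent of $Y$. They optimized over the *stable linear encoders* $T=kX+N$, where $N$ is independent S$\alpha$S noise. The resulting transition resembles the Gaussian one and occurs at $\rho^{-\alpha}$, where $\rho=\gamma_Y/\gamma_X$ is the ratio of the scales. They also proved that these encoders are not exactly optimal.

Every correlated Gaussian pair follows the additive model after rescaling. Most stable pairs do not, and exchanging $X$ and $Y$ is already enough to leave the model. We therefore ask: for a general jointly stable pair, where is the transition of the unrestricted IB, and does it still resemble the Gaussian one?

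We show that $1/\beta^c$ is the largest conditional probability that a jump of $X$ is accompanied by a jump of $Y$ (Theorem 1). We then show that the Gaussian picture is the exception. The information curve typically leaves its tangent at order $R/\log(1/R)$, and we compute the constant (Theorem 2). For example, if one compresses $Y$ in the model of [3] in order to predict $Y+A$, then $\beta^c=1$ and the optimal rate is
$$\exp\left\{-\frac{\alpha^2\log(1/\rho)+o(1)}{(1+\alpha)(\beta-1)}\right\},\qquad \beta\downarrow1 .$$

The number $1/\beta^c$ is the strong data processing constant of the pair [4]. Kamath and Nair [5] computed it for partial sums of IID variables, so the scalar additive case of Theorem 1 is essentially theirs. Chang and Chen [6] computed the maximal correlation of every bivariate stable law. That quantity is symmetric in $X$ and $Y$ and yields only an upper bound on $\beta^c$. Their reduction to an operator on the Lévy measure is the $L^2$ counterpart of our Lemma 1.

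The role of rare, informative events at the onset was emphasized in [7]. The perturbation theory of [8] expands the solution in powers of $\beta-\beta^c$, so it cannot detect the transitions found here. For the exchanged model with $\alpha>1$, the nonlinear data processing inequality of [9, Thm. 2] gives a positive gap to the tangent, but one that is smaller than $R$ by a power of $R$. To our knowledge, neither the general critical value nor the order of the transition was known.

## II. Preliminaries

Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line.

### A. Information Bottleneck

The information curve is
$$\mathrm{OPT}(R)=\sup\{I(Y;T): I(X;T)\le R\}.$$
It is concave by time sharing, so $\mathrm{OPT}(R)/R$ is nonincreasing. The infimum in (1) is negative exactly when $\beta>\beta^c$, where
$$\frac1{\beta^c}=\sup_{0<I(X;T)<\infty}\frac{I(Y;T)}{I(X;T)}=\lim_{R\downarrow0}\frac{\mathrm{OPT}(R)}R .$$
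Mutual information is the supremum of its values over finite quantizations. Hence it suffices to prove upper bounds on $\mathrm{OPT}$ for finite-valued $T$.

### B. Jointly Symmetric $\alpha$-Stable Laws

Fix $0<\alpha<2$. Let $p$ be the density with characteristic function $e^{-|\theta|^\alpha}$, and let $\nu_0(dz)=c_\alpha|z|^{-1-\alpha}dz$ be its Lévy measure. For $a\ne0$,
$$\int F(az)\,\nu_0(dz)=|a|^\alpha\int F\,d\nu_0 . \tag{2}$$

Two random vectors $X,Y$ are jointly S$\alpha$S if
$$\mathbb E e^{i\langle\theta_1,X\rangle+i\langle\theta_2,Y\rangle}=\exp\Big\{-\int|\langle\theta_1,f\rangle+\langle\theta_2,g\rangle|^\alpha\,\Lambda(df,dg)\Big\}$$
for a finite *spectral measure* $\Lambda$ of bounded support [12]. We assume that neither vector is zero.

The pair is the value at time $1$ of a Lévy process $(X_s,Y_s)$. Its Lévy measure $\nu$ is the image of $\Lambda\otimes\nu_0$ under $(f,g,z)\mapsto(zf,zg)$. We write $\nu_X,\nu_Y$ for the Lévy measures of the two components. Further properties are collected in Appendix A.

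## III. Main Results

### A. Critical Value

Define a function $\pi$ and a Markov kernel $K$ by
$$\nu(x\in dx,\ y\ne0)=\pi(x)\,\nu_X(dx)\quad(x\neq0),\qquad \nu(dx,dy)=\nu_Y(dy)K(y,dx)\quad(y\ne0).$$
Thus $\pi(x)$ is the probability that $Y$ jumps, given that $X$ jumps by $x$. Writing $KF(y)=\int F(x)K(y,dx)$, we have
$$\int KF\,d\nu_Y=\int F\pi\,d\nu_X\qquad\text{whenever }F\ge0\text{ and }F(0)=0. \tag{3}$$

**Theorem 1 (Critical value).** *For jointly S$\alpha$S vectors of any dimensions, $\beta^c=1/\eta$, where $\eta$ is the $\nu_X$-essential supremum of $\pi$.*

Our converse bounds all use the following construction. Call an encoder *bounded* if each likelihood ratio $\varphi_t=dP_{X|T=t}/dP_X$ is a bounded function. Finite-valued encoders and stable linear encoders are bounded. Generate $T$ from $X_1$, and for $s<1$ set
$$h^t_s(x)=\mathbb E\,\varphi_t(x+X_{1-s}),\qquad U_s(z)=\frac{h_s^T(X_s+z)}{h_s^T(X_s)}-1 .$$
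Let $\Psi(u)=(1+u)\log(1+u)-u$ for $u\ge-1$. Lemma 1 in Appendix B shows that $\mathbb EU_s(z)=0$ and that
$$\int_0^1\mathbb E\!\int\Psi(U_s)\,d\nu_X\,ds\le I(X;T), \tag{4}$$
$$I(Y_\sigma;T)\le\int_0^\sigma\mathbb E\!\int\Psi(KU_s)\,d\nu_Y\,ds,\qquad0<\sigma\le1. \tag{5}$$

*Proof of Theorem 1.* Jensen's inequality gives $\Psi(KU_s)\le K\Psi(U_s)$. Together with (3)–(5), this yields $I(Y;T)\le\eta I(X;T)$.

For the opposite bound, let $\chi$ be a continuous function with values in $[0,1]$, compact support avoiding the origin, and $\int\chi\,d\nu_X>0$. Let $T$ be binary with $\Pr(T=1\mid X)=\chi(X/L)$, and let $L\to\infty$. By Property 1, $\epsilon_L:=\Pr(T=1)\sim L^{-\alpha}\int\chi\,d\nu_X$. Therefore
$$I(X;T)\le H(T)=(1+o(1))\,\epsilon_L\,\alpha\log L .$$
For $\delta>0$, the same property gives $\Pr(|Y|>\delta L)=O(L^{-\alpha})$ and
$$\liminf_{L\to\infty}\Pr(|Y|>\delta L\mid T=1)\ge a_\delta:=\frac{\int\chi(x)1\{|y|>\delta\}\,d\nu}{\int\chi\,d\nu_X}.$$
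Data processing through the event $\{|Y|>\delta L\}$ now gives
$$I(Y;T)\ge\epsilon_L D_{\rm KL}(P_{Y|T=1}\|P_Y)\ge(a_\delta-o(1))\,\epsilon_L\,\alpha\log L .$$
Letting $\delta\downarrow0$ shows that $1/\beta^c\ge\int\chi\pi\,d\nu_X/\int\chi\,d\nu_X$. Multiples of such $\chi$ are dense among the nonnegative functions in $L^1(\nu_X)$, so the supremum of this ratio is $\eta$. ∎

**Remark 1.** For $X=Y+A$ in $\mathbb R^d$ with independent summands, $\pi=d\nu_Y/d(\nu_Y+\nu_A)$. Suppose that $Y$ and $A$ are elliptical, with positive definite shape matrices $\Sigma_Y,\Sigma_A$. Their Lévy densities are then a common constant times $(\det\Sigma)^{-1/2}(x^\top\Sigma^{-1}x)^{-(d+\alpha)/2}$. If $\mu_1\ge\dots\ge\mu_d$ are the eigenvalues of $\Sigma_A^{-1}\Sigma_Y$, we obtain
$$\beta^c=1+\mu_1^{-\alpha/2}\prod_{i=1}^d(\mu_i/\mu_1)^{1/2}.$$
This involves the whole spectrum, whereas the Gaussian value is $1+\mu_1^{-1}$.

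### B. Order of the Transition

From now on, $X$ and $Y$ are scalar, dependent, and not proportional. Rescaling does not affect the IB, so we take $\int|f|^\alpha d\Lambda=\int|g|^\alpha d\Lambda=1$. Then $\nu_X=\nu_Y=\nu_0$, and by (2) the function $\pi$ is the constant
$$\eta=\int_{g\ne0}|f|^\alpha\,d\Lambda\in(0,1].$$
We introduce two probability measures and their relative entropy:
$$P=\frac{|f|^\alpha1\{g\neq0\}}{\eta}\,\Lambda,\qquad Q=|g|^\alpha\Lambda,\qquad D=D_{\rm KL}(P\|Q)\in[0,\infty].$$
The *jump ratio* $W$ is the variable $g/f$ under $P$. With $\ell=\eta|W|^\alpha$, we have
$$\mathbb E\ell\le1,\qquad D=-\mathbb E\log\ell . \tag{6}$$
By (2), $K(y,\cdot)$ is the law of $yf/g$ under $Q$. Hence
$$Ku(y)=\mathbb E[\ell\,u(y/W)]\qquad\text{if }u(0)=0. \tag{7}$$

The equality $D=0$ holds exactly when $|f|=\eta^{1/\alpha}|g|$ on $\{g\ne0\}$. This means that
$$Y=Y^++Y^-,\qquad X=\eta^{1/\alpha}(Y^+-Y^-)+A,$$
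with independent, possibly zero, S$\alpha$S terms. This is the additive model, except that part of $Y$ may enter with the opposite sign. Every other pair has $D>0$.

We measure the distance between the information curve and its tangent by the function $\mathcal G\geq0$ defined through
$$\mathrm{OPT}(R)=\eta R\left(1-\frac{\mathcal G(R)}{\log(1/R)}\right),\qquad0<R<1.$$

**Theorem 2 (Information curve at low rate).** *As $R\downarrow0$:*

*(a) For every pair, $\ \dfrac{\alpha D}{1+\alpha}\le\liminf\mathcal G(R)\le\limsup\mathcal G(R)\le D$.*

*(b) If $W$ is discrete with finite entropy, then $\mathcal G(R)\to\alpha D/(1+\alpha)$.*

*(c) If the law of $W$ has a nonzero absolutely continuous part, then $\mathcal G(R)\to D$.*

*(d) If $D=0$, then $\mathcal G(R)=O(R^c)$ for some $c>0$.*

The constants can be read as follows. The encoders in the proof report only rare values $|X|\approx L$. A report conveys about $\alpha\log L$ nats, of which $D$ are lost even when $Y$ shares the jump. If $W$ is discrete, the encoder can also convey about $\log L$ nats on the digits of $X$ with no further loss.

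*Proof.* **Converse.** Assume $D>0$. Put $\lambda=1$ in case (c), and $\lambda=\alpha/(1+\alpha)$ otherwise. Fix $0<D'<\lambda D$ and a finite-valued encoder with $I(X;T)\le R$. All constants below are independent of the encoder.

Let $\zeta=(1-s)^{1/\alpha}$. By Property 2, the function $U_s(\zeta\,\cdot)$ satisfies the growth hypotheses of Lemma 3. Since $K$ commutes with dilations, that lemma and (2) give, for all large $M$,
$$\int\Psi(KU_s)\,d\nu_0\le\eta(1-\vartheta)\int\Psi(U_s)\,d\nu_0+\eta\vartheta\int_{|z|>M\zeta}\Psi(U_s)\,d\nu_0,\qquad\vartheta=\frac{D'}{\alpha\log M}<1.$$
Because $\mathbb EU_s(z)=0$, Property 2 also gives
$$\mathbb E\Psi(U_s(z))=\mathbb E\big[(1+U_s(z))\log(1+U_s(z))\big]\le\log\big(C_0(1+|z|/\zeta)^{1+\alpha}\big).$$
The $\nu_0$-integral of this bound over $|z|>M\zeta$ is at most $CM^{-\alpha}\log M/(1-s)$. So (4) and (5) imply, for $\sigma<1$,
$$I(Y_\sigma;T)\le\eta(1-\vartheta)R+CM^{-\alpha}\log\frac1{1-\sigma}. \tag{8}$$

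Next we replace $Y_\sigma$ by $Y$. Write $e^{-\Xi(\theta)}$ for the characteristic function of $(X,Y)$. Since the variables are not proportional, $\Xi(\theta)\ge c|\theta|^\alpha$. The characteristic function of $(X,Y_\sigma)$ is $e^{-\sigma\Xi(\theta)-(1-\sigma)|\theta_1|^\alpha}$. By Fourier inversion, the two densities differ by at most $C(1-\sigma)$ when $\sigma\ge1/2$. Lemma 4 then gives $c_0>0$ such that
$$I(Y;T)\le I(Y_\sigma;T)+C(1-\sigma)^{c_0}.$$
Choose $1-\sigma=R^{2/c_0}$ and $M^\alpha=R^{-1}\log^3(1/R)$. With (8), we get
$$\mathrm{OPT}(R)\le\eta R\left(1-\frac{D'+o(1)}{\log(1/R)}\right).$$
Hence $\liminf\mathcal G\ge\lambda D$.

**Achievability.** Assume $D<\infty$. By (6), $\xi=\log|W|$ is integrable, so $\Pr(|W|<L^{-\kappa})\log L\to0$ for every $\kappa>0$. We apply Lemma 5, which builds an encoder from a set $S$ and a density $q^*$ and bounds $\mathcal G$ in terms of their mismatch $\Gamma_L$.

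For (a) and (c), take $r=0$, $r'=1/2$, $S=[0,n]$ and $q^*(v)=e^{-\operatorname{dist}(v,S)}/(n+2)$. Given $\xi$, a uniform point of $S$ shifted by $\xi$ leaves $S$ with probability $\min(1,|\xi|/n)$. Thus
$$\Gamma_L\le\log(1+2/n)+\mathbb E\big[|\xi|\min(1,|\xi|/n)\big]+L^{-1/2}.$$
Letting $L\to\infty$, then $n\to\infty$ and $\varepsilon\downarrow0$, gives $\limsup\mathcal G\le D$.

For (b), we first find a finite set $F\subset\mathbb R$ such that a uniform $V_0\in F$, independent of $\xi$, satisfies
$$H(V_0+\xi)\le\log|F|+2\varepsilon. \tag{9}$$
Let $\tilde\xi$ be obtained from $\xi$ by merging a finite set $\mathcal A$ of atoms into one symbol. Since $H(\xi)<\infty$, we can choose $\mathcal A$ so that $H(\tilde\xi)\le\varepsilon$. The group generated by $\mathcal A$ is isomorphic to some $\mathbb Z^j$. A large box $F$ in it satisfies $|F+\mathcal A|\le e^\varepsilon|F|$. Then $H(V_0+\xi\mid\tilde\xi)\le\log|F|+\varepsilon$, which proves (9).

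Now fix $0<r<r'<1$ and put $\delta=L^{-r}$, $\delta'=L^{-r'}$. Take
$$S=F+[0,\delta],\qquad q^*(v)=\frac{\Pr\big(v-V_0-\xi\in[-\delta',\delta+\delta']\big)}{\delta+2\delta'} .$$
For large $L$, we have $|S|=|F|\delta$ and $q^*\le1/|S|$. Moreover, $q^*\ge\Pr(V_0+\xi=a)/(\delta+2\delta')$ on $a+[-\delta',\delta+\delta']$ for every $a$. Therefore
$$\Gamma_L\le H(V_0+\xi)-\log|F|+\log(1+2\delta'/\delta)\le2\varepsilon+o(1).$$
Letting $L\to\infty$, then $\varepsilon\downarrow0$ and $r\uparrow1$, gives $\limsup\mathcal G\le\alpha D/(1+\alpha)$.

For (d), $\xi$ is constant. The same construction with $F=\{0\}$ gives $\Gamma_L\le2L^{r-r'}$, and $\Pr(|W|<L^{-\kappa})=0$ for large $L$. The bound in Lemma 5 is then $O(L^{-c})$. ∎

We now translate Theorem 2 to problem (1). For $\beta>\beta^c$, put $\tau=\beta/\beta^c-1$, and let $R_\beta$ be any maximizer of $\Pi(R)=\beta\,\mathrm{OPT}(R)-R$. A maximizer exists because $\mathrm{OPT}$ is continuous and bounded by $I(X;Y)<\infty$.

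**Corollary 1 (Infinite-order transition).** *If $D>0$, then as $\tau\downarrow0$,*
$$\liminf_{R\downarrow0}\mathcal G\le\liminf\ \tau\log\frac1{R_\beta}\le\limsup\ \tau\log\frac1{R_\beta}\le\limsup_{R\downarrow0}\mathcal G .$$
*In particular, $R_\beta$ and the optimal value of (1) vanish faster than every power of $\tau$. If $D=0$, then $R_\beta\ge\tau^C$ for some $C$ and all small $\tau$.*

*Proof.* We have $0<\Pi(R_\beta)\le\tau R_\beta$, and for $R<1$,
$$\Pi(R)=R\left[\tau-\frac{(1+\tau)\,\mathcal G(R)}{\log(1/R)}\right].$$
Let $D>0$. The ratio $\mathrm{OPT}(R)/R$ is nonincreasing and strictly below $\eta$, so $R_\beta\to0$. Positivity of $\Pi(R_\beta)$ then gives $\tau\log(1/R_\beta)>\mathcal G(R_\beta)$, which is the first inequality.

For the last one, take $a>\limsup\mathcal G$ and $R=e^{-a/\tau}$. Then $\Pi(R)\ge c\tau R$ for small $\tau$, so $R_\beta\ge ce^{-a/\tau}$. When $D=0$, argue in the same way with $R$ a large power of $\tau$, using Theorem 2(d). ∎

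### C. Examples of Information Curves

*The additive model.* For $X=Y+A$, we have $\eta=\rho^\alpha$ and $D=0$. The linear critical value of [3] is therefore the true one. However, replacing the target by $Y+\epsilon A$, for any $0<\epsilon<1$, gives $\eta=1$, so the critical value drops to $1$.

*The exchanged model.* If the source is $Y$ and the target is $Y+A$, then $P=(1,0)$ and $Q=(\rho^\alpha,1-\rho^\alpha)$. Hence $\eta=1$ and $D=\alpha\log(1/\rho)$. Theorem 2(b) and Corollary 1 give the formula in the Introduction.

*Elliptical Cauchy pairs.* Let the characteristic function be $\exp\{-(\theta_1^2+2\varrho\theta_1\theta_2+\theta_2^2)^{1/2}\}$, with $|\varrho|<1$. One may take $f=\cos\omega$ and $g=\varrho\cos\omega+\sqrt{1-\varrho^2}\sin\omega$, with $\Lambda$ uniform in $\omega\in(-\pi/2,\pi/2)$. Under $P$, the variable $v=\sin\omega$ is uniform on $(-1,1)$, and $W(v)W(-v)=(\varrho^2-v^2)/(1-v^2)$. Thus $D=\mathbb E\log|1-v|-\mathbb E\log|\varrho-v|$, which is the binary entropy $h_b(\frac{1+\varrho}2)$. By Theorem 2(c),
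$$\mathrm{OPT}(R)=R-\Big(h_b\big(\tfrac{1+\varrho}2\big)+o(1)\Big)\frac R{\log(1/R)} .$$

In general, $\mathcal G$ need not converge, and both bounds in Theorem 2(a) can be attained by the same pair.

**Proposition 1.** *There are pairs with $0<D<\infty$ for which $\liminf\mathcal G=\alpha D/(1+\alpha)$ and $\limsup\mathcal G=D$.*

*Proof.* Take $f=1$, and let $g$ have a non-Dirac law $\mu$ on $[1,2]$, up to the normalization of $Y$. These laws form a Baire space in the weak topology. On it, $\eta=1$, and
$$D(\mu)=\log\int w^\alpha d\mu-\alpha\int\log w\,d\mu$$
is positive and continuous. By Fourier inversion, the joint density depends continuously on $\mu$ in the supremum norm. So $\mathcal G_\mu(R)$ is continuous in $\mu$ for fixed $R$, by Lemma 4.

The set of $\mu$ with $\mathcal G_\mu(R)<\alpha D(\mu)/(1+\alpha)+1/n$ for some $R<1/n$ is therefore open. It is dense by Theorem 2(b). Likewise, the set with $\mathcal G_\mu(R)>D(\mu)-1/n$ for some $R<1/n$ is open, and dense by Theorem 2(c). By Baire's theorem, some $\mu$ belongs to all these sets. ∎

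## IV. Delayed Onset of Stable Linear Encoders

In the additive model, stable linear encoders are suboptimal [3], but they become useful at the correct value of $\beta$. For every other pair, there is an interval of $\beta$ on which the IB optimum is nontrivial while no stable linear encoder improves on a constant.

**Theorem 3.** *The supremum of $I(Y;T)/I(X;T)$ over stable linear encoders equals $\eta$ if and only if $X=aY+A$ for a constant $a$ and a variable $A$ independent of $Y$.*

*Proof.* The "if" part follows from [3, Thm. 1] and Theorem 1.

For the converse, rescale the encoder to $T=X+\gamma^{1/\alpha}Z$, with $Z\sim p$ independent. By stability,
$$I(X;T)=\frac1\alpha\log\Big(1+\frac1\gamma\Big)=\frac1\alpha\int_0^1\frac{ds}{\gamma+1-s}.$$
The random function $U_s$ has the law of $U((\gamma+1-s)^{-1/\alpha}\,\cdot)$, where $U(z)=p(Z-z)/p(Z)-1$. Put
$$j_X=\mathbb E\int\Psi(U)\,d\nu_0,\qquad j_Y=\mathbb E\int\Psi(KU)\,d\nu_0 .$$
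By (2), inequality (4) gives $j_X\le1/\alpha$, and (5) gives $I(Y;T)\le\alpha j_Y I(X;T)$. The number $j_Y$ does not depend on $\gamma$, and $j_Y\le\eta j_X$ by Jensen's inequality and (3).

If the supremum equals $\eta$, then $j_Y=\eta j_X$. Since $\Psi$ is strictly convex, $p(z-yf/g)$ is then $Q$-almost surely constant for almost every $(z,y)$. Distinct translates of $p$ are different functions, so $f/g$ equals a constant $a$ on $\{g\ne0\}$. Thus $(f-ag)g=0$ $\Lambda$-almost everywhere, and the joint characteristic function of $X-aY$ and $Y$ factorizes. ∎

## V. Conclusion

For jointly stable variables, the critical value of the IB depends only on which jumps are shared. In the scalar case, the sizes of the shared jumps enter at the next order, through the relative entropy $D$. Whenever $D>0$, the transition is of infinite order and stable linear encoders miss it. We have not determined the exact order when $D=0$, or the second-order term for vectors.

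## Appendix A: $\alpha$-Stable Probability Laws

**Property 1 (Standard facts).**

1. We have $p(x)\asymp(1+|x|)^{-1-\alpha}$, and $p(x)=c_\alpha|x|^{-1-\alpha}(1+O(|x|^{-\alpha}))$ as $|x|\to\infty$ [14].
2. An S$\alpha$S vector has a strictly positive density on the linear span of its support [15]. The density is smooth with integrable derivatives, since the small-jump part has a Schwartz characteristic function.
3. If $F$ is bounded, continuous and zero near the origin, then $L^\alpha\,\mathbb EF(X/L,Y/L)\to\int F\,d\nu$ as $L\to\infty$. This is [13, Cor. 8.9] combined with self-similarity.

The next estimate is proved by reduction to the stable density, a device also used in [11].

**Property 2 (Growth bounds).** *In the scalar case, there is $C_0=C_0(\alpha)$ such that $u=U_s((1-s)^{1/\alpha}\,\cdot)$ always satisfies*
$$1+u(z)\le C_0(1+|z|)^{1+\alpha},\qquad\frac1b\int_{-b}^b(1+u(z))\,dz\le C_0(1+b)^\alpha\quad(b>0). \tag{10}$$

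*Proof.* With $\zeta=(1-s)^{1/\alpha}$, we have $h_s^t(x+\zeta z)=\int\varphi_t(x+\zeta a)p(a-z)\,da$. So $1+u(z)$ is the average of $p(a-z)/p(a)$ under a probability measure in $a$ that does not depend on $z$.

The first bound follows from Property 1 and $1+|a|\le(1+|a-z|)(1+|z|)$. It implies the second for $b\le1$. Since $p*p\le Cp$, we also have $\int(1+u)p\le C$. This gives the second bound for $b\ge1$. ∎

## Appendix B: Technical Lemmas

Inequality (4) is a form of the classical entropy formula for jump processes; see [10]. We derive it together with (5).

**Lemma 1 (Reduction to one jump).** *In any dimension, a bounded encoder satisfies $\mathbb EU_s(z)=0$, (4) and (5).*

*Proof.* We work on the span of the support of $X$. The pair $(T,X_s)$ has density $h_s^t(x)$ with respect to $P_T\otimes P_{X_s}$. Also, $\int h_s^t(x)P_T(dt)=1$ for all $x$. These facts give $\mathbb EU_s(z)=0$.

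Fix $t$, drop it from the notation, and let $\sigma<1$. Take $\psi\in C_b^\infty$ and put $v_s(y)=\mathbb Ee^{\psi(y+Y_{\sigma-s})}$. On $[0,\sigma]$, the functions $h_s$ and $\log v_s$ have bounded derivatives, and $h_s>0$.

Let $\mathcal L$ be the generator of $(X_s,Y_s)$. Both $h$ and $v$ are annihilated by $\partial_s+\mathcal L$. Expanding the generator therefore gives
$$(\partial_s+\mathcal L)\big[h_s(x)\log v_s(y)\big]=h_s(x)\int\big[(1+u(x'))\log\bar v(y')-\bar v(y')+1\big]\,\nu(dx',dy'), \tag{11}$$
where $1+u(x')=h_s(x+x')/h_s(x)$ and $\bar v(y')=v_s(y+y')/v_s(y)$.

The integrand is $O(\min(1,|x'|^2+|y'|^2))$ and vanishes when $y'=0$. We may thus integrate out $x'$ using $K$. Since $\sup_{v>0}[(1+a)\log v-v+1]=\Psi(a)$, the right side of (11) is at most $h_s(x)\int\Psi(Ku)\,d\nu_Y$. Dynkin's formula and $h_0(0)=1$ yield
$$\mathbb E[\varphi(X)\psi(Y_\sigma)]-\log\mathbb Ee^{\psi(Y_\sigma)}\le\int_0^\sigma\mathbb E\Big[h_s(X_s)\int\Psi(Ku)\,d\nu_Y\Big]ds,$$
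with $u$ taken at $x=X_s$. By the Donsker–Varadhan formula, the supremum of the left side over $\psi$ is $D_{\rm KL}(P_{Y_\sigma|T=t}\|P_{Y_\sigma})$. Averaging over $t$ proves (5) for $\sigma<1$. The case $\sigma=1$ follows from lower semicontinuity of relative entropy.

For (4), suppose first that $\inf\varphi>0$. Apply (11) to the pair $(X,X)$ with $\psi=\log h_\sigma$. Then $v=h$ and the integrand equals $\Psi(u)$, so
$$\int_0^\sigma\mathbb E\Big[h_s(X_s)\int\Psi(u)\,d\nu_X\Big]ds=\mathbb E[(h_\sigma\log h_\sigma)(X_\sigma)]\le\mathbb E[(\varphi\log\varphi)(X)].$$
For general $\varphi$, apply this to $(1-\epsilon)\varphi+\epsilon$ and use Fatou's lemma. Finally, let $\sigma\uparrow1$ and average over $t$. ∎

In Lemmas 2 and 3, the function $u:\mathbb R\to[-1,\infty)$ satisfies $u(0)=0$ and $\int\Psi(u)\,d\nu_0<\infty$. We write
$$\Delta(u)=\eta\int\Psi(u)\,d\nu_0-\int\Psi(Ku)\,d\nu_0 .$$
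Let $\Psi_B$ equal $\Psi$ on $[-1,B]$ and continue along its tangent beyond $B$.

**Lemma 2 (Loss in one jump).** *Let $0<D'<D$. For all large $B$, uniformly in $u$,*
$$\Delta(u)\ge\frac{\eta D'}{\log(1+B)}\int\Psi_B(u)\,d\nu_0 .$$

*Proof.* Choose $t\in(0,1)$ with $tD>D'$, and define the random weight $b=\ell^t\,\mathbb E\ell^{1-t}$. Then $\mathbb E[\ell/b]=1$. Since $\mathbb E\ell\le1$ and $\ell$ is not identically $1$,
$$\mathbb Eb<1,\qquad\mathbb E\log b\le-tD .$$
Let $v\ge0$ with $v(0)=0$, and let $F\ge0$ be convex on $[0,\infty)$ with $F(0)=0$. Jensen's inequality in (7), with weights $\ell/b$, gives $F(Kv(y))\le\mathbb E[(\ell/b)F(b\,v(y/W))]$. Integrating and using (2),
$$\int F(Kv)\,d\nu_0\le\eta\int\mathbb E\big[F(bv)/b\big]\,d\nu_0 . \tag{12}$$

Since $-Ku_-\le Ku\le Ku_+$, we have $\Psi(Ku)\le\Psi(Ku_+)+\Psi(-Ku_-)$. Hence $\Delta(u)\ge\Delta(u_+)+\Delta(-u_-)$, and we may treat the two signs separately.

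*Positive part.* By (12), $\Delta(u_+)\ge\eta\int\chi(u_+)\,d\nu_0$, where $\chi(x)=\Psi(x)-\mathbb E[\Psi(bx)/b]$. For $x>0$,
$$\chi'(x)=\mathbb E\log\frac{1+x}{1+bx}\ge\log\frac{1+x}{1+x\,\mathbb Eb}>0 .$$
The variable inside the expectation is at least $-\log^+b$, which is integrable. Fatou's lemma gives $\liminf_{x\to\infty}\chi'(x)\ge tD$. So there is $x_0$ with $\chi'\ge D'$ on $[x_0,\infty)$, while $\chi'(x)\ge c\log(1+x)$ on $[0,x_0]$. Since $\Psi_B'(x)=\log(1+\min(x,B))$, it follows that $\chi\ge D'\Psi_B/\log(1+B)$ on $[0,\infty)$ for large $B$.

*Negative part.* For $x\in[0,1]$, we have $\Psi(-x)=\sum_{n\ge2}x^n/(n(n-1))\le x^2$. Apply (12) to the term $n=2$, and ordinary Jensen's inequality with (3) to the other terms. This gives
$$\Delta(-u_-)\ge\eta\,\frac{1-\mathbb Eb}2\int u_-^2\,d\nu_0\ge\eta\,\frac{1-\mathbb Eb}2\int\Psi(-u_-)\,d\nu_0,$$
which suffices for large $B$. ∎

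**Lemma 3 (Loss below a given scale).** *Let $\lambda=1$ if the law of $W$ has a nonzero absolutely continuous part, and $\lambda=\alpha/(1+\alpha)$ otherwise. Let $0<D'<\lambda D$. For all large $M$, uniformly over $u$ satisfying (10),*
$$\Delta(u)\ge\frac{\eta D'}{\alpha\log M}\int_{|z|\le M}\Psi(u)\,d\nu_0 .$$

*Proof.* Fix $D''\in(D'/\lambda,D)$. If $\lambda=\alpha/(1+\alpha)$, apply Lemma 2 with $D''$ and $B=C_0(1+M)^{1+\alpha}$. By (10), $\Psi_B(u)=\Psi(u)$ on $|z|\le M$, and the claim follows.

If $\lambda=1$, the law of $W$ dominates a measure $\mu_0$ of mass $m_0>0$ that has a bounded density and is supported in some set $\{1/a\le|w|\le a\}$. Put
$$K_0u(y)=\int\eta|w|^\alpha u(y/w)\,\mu_0(dw),\qquad\omega=\int\eta|w|^\alpha\mu_0(dw).$$
The substitution $z=y/w$ and (10) give, for $0<|y|\le aM$,
$$\frac{K_0u(y)}\omega\le\frac C{|y|}\int_{|z|\le a|y|}(1+u(z))\,dz\le C_1M^\alpha=:B .$$
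The function $\Phi=\Psi-\Psi_B$ is convex, nonnegative, and zero on $[-1,B]$. For such $y$, Jensen's inequality therefore gives
$$\Phi(Ku)\le(K-K_0)\Phi(u)+\omega\,\Phi(K_0u/\omega)=(K-K_0)\Phi(u).$$
For other $y$ we use $\Phi(Ku)\le K\Phi(u)$, and everywhere we use $\Psi_B(Ku)\le K\Psi_B(u)$. By (3) and (2),
$$\Delta(u)\ge\int_{|y|\le aM}K_0\Phi(u)\,d\nu_0\ge\eta m_0\int_{|z|\le M}\Phi(u)\,d\nu_0 .$$
Combining this with Lemma 2,
$$\eta\int_{|z|\le M}\Psi(u)\,d\nu_0\le\Big(\frac{\log(1+B)}{D''}+\frac1{m_0}\Big)\Delta(u).$$
The claim follows because $\log(1+B)=\alpha\log M+O(1)$. ∎

**Lemma 4 (Continuity, uniformly in the encoder).** *Let $X\sim p$. Suppose that $(X,Y)$ and $(X,Y')$ have densities $p_1,p_2$, and that $\mathbb E|Y|^{\alpha/2}$ and $\mathbb E|Y'|^{\alpha/2}$ are at most $C_2$. Then every encoder of $X$ satisfies*
$$|I(Y;T)-I(Y';T)|\le C\|p_1-p_2\|_\infty^{c},$$
*where $c$ and $C$ depend only on $\alpha$ and $C_2$.*

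*Proof.* Let $\varpi(y)=\frac12(1+|y|)^{-2}$, and write $\mathbb E_0$ for expectation under $P_{XT}\otimes\varpi$. Put $F_i(x,y)=p_i(x,y)/(p(x)\varpi(y))$ and $\Theta(a)=a\log a$. In our applications the $p_i$ are uniformly bounded by Fourier inversion; we include a bound $p_i\le C_2$ among the hypotheses. Property 1 and the moment bounds then give, for small $\kappa>0$,
$$\mathbb E_0F_i^{1+\kappa}=\int p_iF_i^\kappa\le C .$$
The two mutual informations equal
$$\mathbb E_0\Theta(\mathbb E_0[F_i\mid T,y])-\mathbb E_0\Theta(\mathbb E_0[F_i\mid y]),\qquad i=1,2 .$$
Cauchy–Schwarz applied to $\int_a^b\Theta'$ gives
$$|\Theta(a)-\Theta(b)|\le C|a-b|^{1/2}(1+a+b)^{(1+\kappa)/2}.$$
Conditional expectations contract $L^1$ and $L^{1+\kappa}$. A second use of Cauchy–Schwarz thus bounds the difference of the informations by $C\|p_1-p_2\|_1^{1/2}$. Finally, $\|p_1-p_2\|_1\le4n^2\|p_1-p_2\|_\infty+Cn^{-\alpha/2}$ for all $n>0$, and we optimize over $n$. ∎

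**Lemma 5 (Encoders that report rare values).** *Let $D<\infty$ and $\xi=\log|W|$. Fix $0\le r<r'<1$ and $0<\varepsilon<\alpha$, and put $\kappa=(1-r')/3$. For each large $L$, let $S$ be a subset of a fixed bounded interval with Lebesgue measure $|S|\asymp L^{-r}$, and let $q^*\le1/|S|$ be a probability density on $\mathbb R$. With $V$ uniform on $S$ and independent of $W$, put*
$$\Gamma_L=\mathbb E\sup_{|e|\le L^{-r'}}\log\frac1{|S|\,q^*(V+\xi+e)} .$$
*Then, at $R=L^{-\alpha-\varepsilon}$,*
$$\mathcal G(R)\le\Big(\frac{\alpha+\varepsilon}{\alpha+r-\varepsilon}+o(1)\Big)(D+\Gamma_L+\mathcal E_L),\qquad\mathcal E_L=C\Pr(|W|<L^{-\kappa})\log L+CL^{-c}.$$

*Proof.* We may assume $\Gamma_L<\infty$. For $t\in[0,1]$, let $q_t$ be the density of $\tilde X=\pm L\exp(t+V)$, with an independent uniform sign. That is,
$$q_t(x)=\frac{1_S(\log(|x|/L)-t)}{2|x||S|}.$$
The average $\bar q=\int_0^1q_t\,dt$ is supported on $|x|\asymp L$ and is at most $1/(2|x|)$. Hence $\bar q/p\le CL^\alpha$.

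Put $m=L^{-\varepsilon}$ and $\varphi_t=1-m+mq_t/p$. Given $X=x$, the encoder outputs $t\in[0,1]$ with density $L^{-\alpha}\varphi_t(x)$, and outputs a blank symbol otherwise. This is well defined for large $L$, since $L^{-\alpha}\int_0^1\varphi_t\,dt\le L^{-\alpha}+Cm$. The output has density $L^{-\alpha}$ on $[0,1]$, and its likelihood ratio at $t$ is $\varphi_t$.

*Rate.* Bounding relative entropy by the $\chi^2$-divergence, the blank symbol contributes at most
$$\frac{L^{-2\alpha}m^2}{1-L^{-\alpha}}\int\frac{\bar q^2}p=O(Rm)$$
to $I(X;T)$. Off the support of $q_t$, the integral of $p\,\varphi_t\log\varphi_t$ is $-m(1+O(L^{-c}))$. On the support, Property 1 gives
$$\varphi_t(x)=\frac{mq_t(x)}{p(x)}(1+O(L^{-c}))=\frac{m|x|^\alpha}{2c_\alpha|S|}(1+O(L^{-c})).$$
Define
$$J_t=\log\frac{mL^\alpha}{2c_\alpha|S|}+\alpha(t+\mathbb EV)-1,\qquad J=\int_0^1J_t\,dt=(\alpha+r-\varepsilon)\log L+O(1).$$
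The preceding estimates yield
$$I(X;T)=R\,(J+O(L^{-c})). \tag{13}$$

*Relevance.* Let $q_t^*(y)=q^*(\log(|y|/L)-t)/(2|y|)$, which is a probability density. Put $\psi_t=\log(1+m\eta q_t^*/p)\ge0$, so that $\mathbb Ee^{\psi_t(Y)}=1+m\eta$. The Donsker–Varadhan inequality gives
$$D_{\rm KL}(P_{Y|T=t}\|P_Y)\ge m\,\mathbb E\Big[\frac{q_t(X)}{p(X)}\psi_t(Y)\Big]-m\eta . \tag{14}$$

Split $(X,Y)$ into the sum of its jumps with $|x|>\sqrt L$ and an independent remainder $(X',Y')$. The number of these jumps is Poisson with mean $O(L^{-\alpha/2})$. When there are none, $(X,Y)=(X',Y')$. So the event $\mathcal B=\{|X'|,|Y'|\le L^\kappa\}$ has probability $1-O(L^{-\kappa\alpha})$.

By (2), the restriction of $\nu$ to $\{xy\ne0\}$ is $\eta$ times the image of $\nu_0\otimes P_W$ under $(z,w)\mapsto(z,zw)$. Restricting to $\mathcal B$ and to exactly one large jump, the expectation in (14) is at least
$$(1-CL^{-c})\,\eta\,\mathbb E\Big[1_{\mathcal B}\int_{|z|>\sqrt L}\frac{q_t(z+X')}{p(z+X')}\,\psi_t(zW+Y')\,\nu_0(dz)\Big].$$
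Substitute $x=z+X'$. On $\mathcal B$ and on the support of $q_t$, we have $|z|>\sqrt L$ and $c_\alpha|z|^{-1-\alpha}/p(x)=1+O(L^{-c})$. Hence
$$\mathbb E\Big[\frac{q_t(X)}{p(X)}\psi_t(Y)\Big]\ge(1-CL^{-c})\,\eta\,\mathbb E\hat\psi,\qquad\hat\psi=\inf_{|x'|,|y'|\le L^\kappa}\psi_t\big((\tilde X-x')W+y'\big). \tag{15}$$

Suppose that $|W|\ge L^{-\kappa}$. Each point $y$ in this infimum equals $\tilde XW(1+O(L^{2\kappa-1}))$. Since $1-2\kappa>r'$, for large $L$ we have
$$\log(|y|/L)=t+V+\xi+e\quad\text{with }|e|\le L^{-r'},\qquad|y|\ge cL^{1-\kappa}.$$
Using $\psi_t\ge\log(m\eta q_t^*/p)$ and Property 1, we get $\hat\psi\ge\Omega-CL^{-c}$, where
$$\Omega=\log\frac{mL^\alpha}{2c_\alpha|S|}+\alpha(t+V)+\log\ell-\sup_{|e|\le L^{-r'}}\log\frac1{|S|\,q^*(V+\xi+e)} .$$
If instead $|W|<L^{-\kappa}$, then $\hat\psi\ge0$ and $\Omega\le C\log L$, because $q^*\le1/|S|$.

By (6), $\mathbb E\Omega=J_t+1-D-\Gamma_L$. Thus $\mathbb E\hat\psi\ge J_t+1-D-\Gamma_L-\mathcal E_L$. Since $J_t=O(\log L)$, the prefactor in (15) can be absorbed into $\mathcal E_L$. Inserting the result in (14) and integrating over $t$ gives
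$$I(Y;T)\ge\eta R\,(J-D-\Gamma_L-\mathcal E_L). \tag{16}$$

By (13), $I(X;T)\ge R$ for large $L$. Concavity then gives $\mathrm{OPT}(R)/R\ge I(Y;T)/I(X;T)$. The claim follows from (13), (16) and $\log(1/R)=(\alpha+\varepsilon)\log L$. ∎

## References

[1] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," arXiv:physics/0004057, 2000.

[2] G. Chechik, A. Globerson, N. Tishby, and Y. Weiss, "Information bottleneck for Gaussian variables," *J. Mach. Learn. Res.*, vol. 6, 2005.

[3] D. Park, J. Fahs, and M. Assaad, "On the information bottleneck for stable variables," arXiv:2610.08007, 2026.

[4] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

[5] S. Kamath and C. Nair, "The strong data processing constant for sums of i.i.d. random variables," in *Proc. IEEE ISIT*, 2015.

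[6] Y. Chang and Q. Chen, "On the maximal correlation of some stochastic processes," arXiv:2411.17109, 2024.

[7] T. Wu, I. Fischer, I. L. Chuang, and M. Tegmark, "Learnability for the information bottleneck," arXiv:1907.07331, 2019.

[8] V. Ngampruetikorn and D. J. Schwab, "Perturbation theory for the information bottleneck," in *Proc. NeurIPS*, 2021.

[9] F. P. Calmon, Y. Polyanskiy, and Y. Wu, "Strong data processing inequalities for input constrained additive noise channels," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, 2018.

[10] L. Wu, "A new modified logarithmic Sobolev inequality for Poisson point processes and several applications," *Probab. Theory Related Fields*, vol. 118, 2000.

[11] F. Weber and R. Zacher, "Li–Yau inequalities for general non-local diffusion equations via reduction to the heat kernel," arXiv:2012.12974, 2020.

[12] G. Samorodnitsky and M. S. Taqqu, *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

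[13] K. Sato, *Lévy Processes and Infinitely Divisible Distributions*. Cambridge Univ. Press, 1999.

[14] V. M. Zolotarev, *One-Dimensional Stable Distributions*. Amer. Math. Soc., 1986.

[15] S. J. Taylor, "Sample path properties of a transient stable process," *J. Math. Mech.*, vol. 16, 1967.
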